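# Dimension-Free Privacy and Word-Length Laws for Rounded Noise Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated noise must be stored, and storage rounds it. We study linear Gaussian mechanisms on $d$-dimensional streams of length $T$, with noise scale $\sigma$, registers on a grid of spacing $h$, and adaptively chosen inputs and participations. With rounding to nearest, or stochastic rounding with disclosed coins, the standard recursions incur privacy loss $\Omega(h\sqrt d/\sigma^2)$ within two releases. Hiding the coins removes the dimension. For every linear circuit, the rounded transcript is close to a post-processing of the exact one, with an error independent of $d$. Guarantees proved in real arithmetic therefore carry over, including amplification by sampling. For buffered Toeplitz mechanisms with coefficients $O(k^{-1/2})$, the relative error is $O((h/\sigma)\log^{9/2}(1/\delta))$, uniformly in dimension, horizon, buffer count and participation pattern. Hiding is also necessary. At any fixed word length, a coordinatewise generator with observable registers is asymptotically no better than independent noise. It needs $\frac12\log_2d-O(\log\log T)$ bits per value for polylogarithmic prefix error. With hidden coins, $\frac12\log_2T+O(\log\log T)$ bits suffice in every dimension.

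## 1 Introduction

Differentially private (DP) training with correlated noise keeps several model-sized noise buffers between steps [2–6]. Its privacy proofs treat those buffers as real numbers. An implementation rounds them and feeds the rounded values back into later releases. This is not post-processing, so the proofs do not cover it.

Yang, Wen, Yu and Yuan [1] computed the exact privacy of a scalar integer feedback mechanism with hidden stochastic rounding. In one example, disclosing the rounding coins raises the privacy cost per participation from about 1.028 to 1.25. Their registers can be reconstructed from the inputs and outputs, and they list partially observed registers among their further questions.

Training mechanisms raise that question directly. A buffer rounded with a secret coin cannot be reconstructed, and its error can persist for the whole run. Moreover, a clipped gradient may change each of $d$ coordinates by only $d^{-1/2}$, far less than one grid step. If two neighboring executions share their coins, about $\sqrt d/h$ stored coordinates differ by a full step. The squared distance between the buffers is then $h\sqrt d$ instead of one. We ask when an observer can exploit this inflation. The answer depends on whether the coins are secret.

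**Dimension-free privacy for every linear circuit.** With hidden coins, the rounded transcript can be simulated from the exact transcript, with an error independent of $d$ (Theorem 2). No noise is added and the recursion is unchanged. Adaptive and amplified guarantees transfer through the simulation (Corollary 3).

**A uniform bound for the recursions in use.** For buffered linear Toeplitz (BLT) mechanisms and for forward substitution with an arbitrary strategy matrix, the error is bounded by a multiple of the usual sensitivity (Theorem 4). For BLTs with square-root decay, the multiple depends only on $h/\sigma$ and $\delta$.

**A word-length law for observable registers.** Without hidden coins, the inflation is real (Proposition 1). No coordinatewise redesign avoids it, whatever its noise law or update rule (Theorem 5). At a suitable fixed word length and in high dimension, disclosure raises the attainable squared prefix error from $O(\log^2T)$ to order $T$ (Corollary 6).

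Section 3 defines the mechanisms. Sections 4–6 give the simulation, its uniform form and the converse. Section 7 compares them on online prefixes. Appendices A–F contain the proofs.

## 2 Related work

Matrix mechanisms protect adaptive streams [3]. Their efficient forms include BLTs [4,5], banded matrices with amplification [6] and one-step cancellation [7]. These analyses use exact arithmetic. Regenerating old noise from a seed [7] avoids storage but relies on pseudorandomness. Our guarantees are information-theoretic.

Finite precision can defeat privacy through the sampler [8], underestimated sensitivity [9], or numerical state shared across steps or records [10,11]. Rounding a completed Gaussian release is harmless [12,13]. Our rounding occurs inside the feedback loop, and Proposition 1 holds with an exact sampler and exact inputs.

For a single release, distributed discrete mechanisms pay a dimension-dependent sensitivity for rounding their inputs [14]. Bao et al. [15] analyze the rounding mixture directly, and Guo et al. [16] bound an interpolated quantizer through its Fisher information. Gaussian smoothing at every write and read, as in lattice sampling [17], could conceal the grid in a modified mechanism. We analyze plain stochastic rounding, repeated through a hidden state.

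The closest work is [1]. From it we take the comparison of hidden and disclosed coins, the common-coin coupling and the word *echo*. That paper uses discrete Gaussian innovations and integer inputs. We use continuous innovations and real vector inputs, so our bounds do not replace its exact values.

Differentiating an expectation by flipping one discrete outcome is the weak-derivative method [18]. Our moment bounds use Burkholder's inequality [19] and the Hardy–Littlewood maximal theorem [20]. The converse adapts the finite-difference variance bound of Chapman and Robbins [21].

## 3 Mechanism, adjacent inputs, and disclosed rounding

### 3.1 Rounded linear circuits

A *circuit* is a fixed finite sequence of operations on vectors in $\mathbb R^d$. An input reads $x_t$, a gate stores $s_j$, and a release publishes $y_u$, where

$$
s_j=\operatorname{Rd}\big((As+Bx+Fy)_j\big),\qquad
y_u=(Dx+Ws)_u+\sigma z_u,\qquad
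\operatorname{Rd}(\alpha)=h\lfloor \alpha/h+U\rfloor .
\tag{1}
$$

The matrices have scalar entries, and each row refers only to earlier operations. The $z_u$ are standard Gaussian vectors. Every gate uses a separate coin $U$, uniform on $[0,1)$, in each coordinate. All draws are independent. Only the $T$ releases are public.

Let $e_j$ be $s_j$ minus its unrounded argument. Given the earlier history, each coordinate of $e_j$ has mean zero, variance at most $h^2/4$ and magnitude below $h$. Eliminating $s$ gives

$$
(I-HF)y=Cx+\sigma z+He,\qquad H=W(I-A)^{-1},\qquad C=D+HB .
\tag{2}
$$

Exact arithmetic has $e=0$ and is equivalent to releasing $Cx+\sigma z$. We call $C$ the *strategy matrix*.

Three families will be used, each started from zero registers. A **delay line** implements any unit lower-triangular $C$, including a banded one, by forward substitution:

$$
y_t=x_t+\sigma z_t-\sum_{r<t}C_{tr}s_r,\qquad s_t=\operatorname{Rd}(y_t-x_t).
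\tag{3}
$$

A **BLT** has $m$ buffers, weights $\omega_i>0$ and decays $0<\theta_i<1$:

$$
y_t=x_t+\sigma z_t-\sum_i\omega_is_{i,t-1},\qquad
s_{i,t}=\operatorname{Rd}(\theta_is_{i,t-1}+y_t-x_t).
\tag{4}
$$

Its strategy matrix is Toeplitz, with $c_0=1$ and $c_k=\sum_i\omega_i\theta_i^{k-1}$ for $k\ge1$.

An **absolutely stable filter** allows real $\omega_i$ and replaces the update by $s_t=\operatorname{Rd}(A_0s_{t-1}+b_0(y_t-x_t))$. The entrywise absolute value $|A_0|$ must have spectral radius below one.

### 3.2 Adjacent inputs

Two input rules $x^0$ and $x^0+v$ choose each input as a measurable function of the earlier releases, in all coordinates. Put $a_t=\|v_t\|_2$ and

$$
\mathsf k=\sup\sum_ta_t^2,\qquad \mathsf s=\sup\big\||C|a\big\|_2 ,
\tag{5}
$$

with suprema over all histories. Participation times may thus be adaptive.

The exact mechanism is $(\mathsf s/\sigma)$-Gaussian DP (GDP) [22]. This follows from fully adaptive composition: Gaussian releases whose squared standardized shifts sum to at most $\mu^2$ on every history are $\mu$-GDP [23]. When $C\ge0$ and adjacency restricts only norms and participation times, the worst value of $\mathsf s$ is the usual sensitivity.

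Two laws are $(\varepsilon,\delta)$-*indistinguishable* if $P(\mathcal A)\le e^\varepsilon Q(\mathcal A)+\delta$ for all events, in both orders. Throughout Sections 4, 5 and 7, $q=\ln(1/\delta)\ge2$.

### 3.3 Disclosed and deterministic rounding

**Proposition 1 (two-release failure).** Run (3) or (4) with rounding to nearest, or with the coins disclosed. Let $\omega_*=|C_{21}|$ or $\max_i\omega_i$, respectively. Suppose $d^{-1/2}\le h\le\min\{\sigma,\sqrt d/2\}$. If the first two releases are $(\varepsilon,1/8)$-DP for one participation of norm one, then

$$
\varepsilon\ \ge\ \frac{\omega_*^2\,h\sqrt d}{8\sigma^2}-\ln4 .
\tag{6}
$$

The observer recomputes the register under both hypotheses and tests the second release along their difference (Appendix A). In particular, an analysis that conditions on the coins cannot be dimension-free.

## 4 Simulation through hidden rounding

### 4.1 The simulator and privacy transfer

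The simulator knows $x^0$ but not $v$. It receives the exact stream $C(x^0+v)+\sigma z$ and subtracts $Cx^0$. It then runs the rounded circuit on $x^0$, using the result in place of $\sigma z$.

For $0\le\lambda\le1$, let $P_\lambda$ be the transcript law of the rounded circuit run with

$$
\text{input }x^0+\lambda v\qquad\text{and noise }\sigma z+(1-\lambda)Cv .
\tag{7}
$$

Then $P_1$ is the real transcript on $x^0+v$, and $P_0$ is its simulation.

**Theorem 2 (dimension-free simulation).** Every circuit has a constant $\Gamma$, depending only on its coefficient matrices, with the following property. For every dimension and every pair of input rules, $P_1$ and $P_0$ are $(\eta,\delta)$-indistinguishable with

$$
\eta=\Gamma q^{9/2}\,\frac{h\sqrt{\mathsf k}}{\sigma^2},
\tag{8}
$$

provided $\Gamma qh\le\sigma$ and $\eta\le1$. For an absolutely stable filter, $\Gamma$ is also independent of $T$.

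For the next statement, $v$ may additionally depend on an independent secret sampling variable. The suprema in (5) then include its values.

**Corollary 3 (privacy transfer).** Fix constraints on the norms and participation times of $v$. Suppose $Cv+\sigma z$ and $\sigma z$ are $(\varepsilon,\delta_0)$-indistinguishable for every adaptive rule obeying them. With $\eta$ from Theorem 2 or Theorem 4, the rounded transcripts on $x^0+v$ and $x^0$ are

$$
(\varepsilon+\eta,\ e^\eta\delta_0+e^\varepsilon\delta)\text{-indistinguishable.}
\tag{9}
$$

Indeed, the simulator is a causal post-processing with independent coins, and it is exact when $v=0$. So $P_0$ is $(\varepsilon,\delta_0)$-indistinguishable from the real transcript on $x^0$. The comparison of $P_1$ with $P_0$ holds for each value of the sampling variable and survives averaging. Chaining the two comparisons in either order gives (9).

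### 4.2 Flips, echoes and the score

Fix a coordinate. The *flip* of gate $j$ replaces $s_j$ by the other endpoint of its grid cell, $s_j+\epsilon_jh$. Here $\epsilon_j=1$ if the gate rounded down and $\epsilon_j=-1$ otherwise. All later gates are then recomputed with the same coins, inputs and releases.

Let $s'$ be the resulting gate values, and let $\Delta_{jk}$ be the change in the rounding error at a later gate $k$. The *echo* of the flip is

$$
g^j=W(s'-s)=\epsilon_jh\,H_{\cdot j}+\sum_{k>j}\Delta_{jk}H_{\cdot k}.
\tag{10}
$$

Its first term is the response of exact arithmetic. Each $\Delta_{jk}$ has mean zero over the coin of gate $k$.

Let $\mathcal G_j$ be the full history through gate $j$, in all coordinates. An *echo bound* consists of numbers $\kappa,\Lambda$ and a nonnegative deterministic matrix $\bar H$. For all gates $j$, coordinates and releases $u$, conditionally on $\mathcal G_j$, it must satisfy

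$$
\mathbb E\exp\frac{\|g^j\|_2^2}{\kappa^2h^2}\le2,\qquad
\|g^j_u\|_{L^{8q}}\le h\bar H_{uj},\qquad
\Big\|\sum_{k>j}|\Delta_{jk}|\bar H_{uk}\Big\|_{L^{4q}}\le\Lambda h\bar H_{uj}.
\tag{11}
$$

Put $b_j=\|(Bv)_j\|_2$ and $\mathsf S=\sup\|\bar Hb\|_2$, again over all histories. Let $p_\lambda$ be the density of $P_\lambda$.

**Score lemma.** There is an absolute constant $K$ with the following property. If (11) holds in every run (7) and $Kq\kappa h\le\sigma$, then for almost every $\lambda$,

$$
\|\partial_\lambda\log p_\lambda\|_{L^q(P_\lambda)}\le
M:=Kq^{5/2}(1+\Lambda)\frac{\kappa h\,\mathsf S}{\sigma^2}.
\tag{12}
$$

If also $2eM\le1$, then $P_1$ and $P_0$ are $(2eM,\delta)$-indistinguishable.

Two cancellations produce the factor $h$. The mean echo cancels the compensating shift in (7). The fluctuation of the echo can be as large as its mean, but the releases say little about any one coin. A second flip, at the gate responsible for the fluctuation, converts this into a second-order term. What remains is a martingale over releases and coordinates, so the coordinates of $v$ contribute through their $\ell_2$ norm. Appendices B and C prove the lemma, and Appendix D supplies the echo bounds.

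## 5 Uniform bounds for buffered and banded mechanisms

Define

$$
\kappa^2=2\max_t\sum_{u>t}C_{ut}^2\quad\text{for (3)},\qquad
\kappa^2=2\max_i\omega_i^2\min\Big\{T,\frac1{1-\theta_i}\Big\}\quad\text{for (4)}.
\tag{13}
$$

**Theorem 4 (uniform relative cost of rounding).** There is an absolute constant $K$ with the following property. For every delay line or BLT, every dimension and every pair of input rules, $P_1$ and $P_0$ are $(\eta,\delta)$-indistinguishable with

$$
\eta=Kq^{9/2}\cdot\frac{\kappa h}{\sigma}\cdot\frac{\mathsf s}{\sigma},
\tag{14}
$$

provided $Kq\kappa h\le\sigma$ and $\eta\le1$. For a BLT, $\kappa\le2e\max_{1\le k\le T}\sqrt k\,c_k$.

The last factor in (14) is the GDP parameter of the exact mechanism. BLTs that approximate the square-root factorization with $c_k=O(k^{-1/2})$ have $\kappa=O(1)$. For them, a grid $O(\log\log(1/\delta))$ bits finer than the noise scale makes $\eta$ any fixed small fraction of that parameter. The same grid works for all $d$, $T$, $m$ and participation patterns within the range $\eta\le1$.

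A slow buffer has a long echo, of expected length $1/(1-\theta_i)$, but also a small weight. Only the energy of the echo enters $\kappa$.

Accuracy imposes its own condition. By (2), rounding multiplies the mean squared error (MSE) of any linear workload by at most $1+h^2\|H\|_{\rm op}^2/(4\sigma^2)$. This factor can grow with $T$.

## 6 Word length for observable registers

We now allow arbitrary noise laws and nonlinear updates. A scalar generator draws a public seed $R$ and noise values $n_1,\dots,n_T$. It is *observable with $N$ levels* if, for each $t$, there is a function

$$
S_t=S_t(R,n_1,\dots,n_t)\in\{1,\dots,N\}
$$

such that the law of $n_{>t}$ given $(R,n_{\le t})$ depends on $n_t$ only through $S_t$.

This covers every $N$-state machine updated deterministically or with disclosed coins. It also covers unlimited memory that keeps $\log_2N$ bits of each new value. The $d$-dimensional mechanism runs $d$ independent copies and publishes their seeds and $y_t=x_t+n_t$.

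We impose a weak privacy requirement. For each $t$, compare the zero input with the input whose only nonzero entry is $x_t=d^{-1/2}\mathbf 1$. The two transcript laws must satisfy

$$
\int\sqrt{dP\,dQ}\ \ge\ e^{-\mu^2/8}.
\tag{15}
$$

By data processing, $\mu$-GDP implies (15). So does $(\varepsilon,\delta)$-DP, with $\mu^2=\varepsilon^2+8\ln\frac1{1-\delta}$, because its extremal pair [24] has affinity $(1-\delta)/\cosh(\varepsilon/2)$.

**Theorem 5 (observable word-length law).** Let an observable generator with $N$ levels satisfy (15), and put $V=\mu^2\,\mathbb E(n_1+\dots+n_T)^2$. Then

$$
\sqrt{\frac VT}\ \ge\ 1-5\left(\frac{\mu N\max\{1,V\}}{\sqrt d}\right)^{1/3}.
\tag{16}
$$

Independent Gaussian noise has $V=T$. If $\mu NT=o(\sqrt d)$, then (16) gives $V\ge(1-o(1))T$, so the registers do not even improve the constant. Reaching $V\le T/4$ requires

$$
N\ge\frac{\sqrt d}{1000\,\mu\max\{1,V\}}.
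\tag{17}
$$

Future noise can cancel $n_t$ only by jumping as $n_t$ varies. With $N$ levels, small jumps cannot add up to much cancellation, and large jumps reveal a shift of size $d^{-1/2}$. Appendix E makes this dichotomy quantitative.

## 7 Evaluation on online prefixes

Fix $\mu$ and $\delta$, and allow one participation of norm at most one. In real arithmetic, the square-root mechanism [25] has per-coordinate prefix MSE at most $(\ln^2T+O(\ln T))/(\pi\mu)^2$.

**Corollary 6 (hidden–observable separation).** For all sufficiently large $T$, one coordinatewise generator with hidden stochastic rounding has the following properties in every dimension.

1. It stores each noise value in a fixed word of $\frac12\log_2T+O(\log\log T)$ bits.
2. Every prefix has per-coordinate MSE at most $(\ln^2T+O(\ln T))/(\pi\mu)^2$.
3. Its transcript is $(\eta,\delta)$-indistinguishable from a post-processing of a $\mu$-GDP mechanism, with $\eta=O(\mu q^{9/2}\sqrt{\ln T/T})$.

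It also satisfies (15) with parameter $\mu+o(1)$ as $T\to\infty$, uniformly in $d$.

| Storage rule | Bits per value | Final-prefix MSE as $d\to\infty$ |
|---|---|---|
| None (independent noise) | $0$ | $T/\mu^2$ |
| Any observable rule | any fixed number | at least $(1-o(1))T/\mu^2$ |
| Hidden stochastic rounding | $\frac12\log_2T+O(\log\log T)$ | at most $(\ln^2T+O(\ln T))/(\pi\mu)^2$ |

Table 1. Bounds from Theorem 5 and Corollary 6. The number of stored values is unrestricted.

## 8 Discussion

Rounding coins belong to the secret state of a correlated-noise mechanism. If they are hidden, the real-arithmetic analysis remains valid up to a relative error independent of the model size. If they are disclosed, or rounding is deterministic, the word length must grow with the dimension.

The constants in Theorems 2 and 4 are not optimized, so these theorems are not yet a numerical accountant. They concern uniform grids and exact fresh Gaussian samples. Recursive buffers in floating-point formats need different echo bounds. Theorem 5 assumes independent coordinates, and we do not know the corresponding law for joint vector quantization.

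# Supplementary proofs

## A The two-release test

Let $Q$ use the zero input, and let $P$ use $x_1=d^{-1/2}\mathbf 1$ and $x_2=0$. Condition on $y_1$ and any disclosed coins. The second release is then Gaussian with covariance $\sigma^2I$ and an observable mean, $m^P$ or $m^Q$. Put $G=m^P-m^Q$.

Let $J$ count the coordinates in which $y_1$ and $y_1-x_1$ round differently in the register of weight $\omega_*$. Rounding is monotone, so all registers contribute to $G$ with the same sign. Hence $\|G\|_2^2\ge\omega_*^2h^2J$.

Under $P$, the count $J$ is binomial. Its success probability is $1/(h\sqrt d)$ for stochastic rounding. For rounding to nearest it is at least half of this. Indeed, Poisson summation bounds the density of a Gaussian modulo $h\le\sigma$ below by

$$
h^{-1}\Big(1-2\sum_{k\ge1}e^{-2\pi^2k^2}\Big)\ge\frac1{2h}.
$$

Thus $\mathbb EJ\ge\sqrt d/(2h)\ge1$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so $P(J\ge\sqrt d/(4h))\ge1/2$.

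Consider the event that $\|G\|_2^2\ge\omega_*^2h\sqrt d/4$ and $\langle y_2-m^P,G\rangle\ge0$. Its $P$-probability is at least $1/4$. Its $Q$-probability is at most $\frac12\exp(-\omega_*^2h\sqrt d/(8\sigma^2))$. The privacy inequality with $\delta=1/8$ gives (6). ∎

## B The score identity

In Appendices B and C, rescale so that $\sigma=1$. The index $\ell$ denotes a coordinate and is omitted when fixed.

### B.1 The first cancellation

A transcript $y$ determines $x^0$ and $v$. Together with the coins, it determines the gates and the Gaussian draws

$$
z=y-D(x^0+\lambda v)-Ws-(1-\lambda)Cv .
$$

Each release is a function of the earlier history plus a fresh Gaussian vector. The joint density of coins and transcript is therefore $w=\prod_{u,\ell}\varphi(z_{u\ell})$, where $\varphi$ is the standard normal density. In particular, $p_\lambda(y)=\int w\,dU$.

Fix $y$. This integral is a finite sum, over gate values, of $w$ times a product of rounding probabilities. Those probabilities are continuous and piecewise linear in $\lambda$. Hence $p_\lambda(y)$ is Lipschitz in $\lambda$, and the product rule applies outside a finite set.

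At fixed gate values, $\partial_\lambda z=(C-D)v=HBv$. Differentiating $w$ therefore contributes

$$
-w\sum_{j,\ell}(Bv)_{j\ell}\zeta_{j\ell},\qquad \zeta_j=\sum_uH_{uj}z_u .
$$

Differentiating the probability at gate $j$ moves mass from the lower endpoint to the upper endpoint at rate $(Bv)_j/h$. The flip replaces $z$ by $z-g^j$, so it multiplies $w$ by

$$
\mathcal E^j=\exp\big(\langle g^j,z\rangle-\tfrac12\|g^j\|_2^2\big).
$$

The weight of the upper outcome minus that of the lower outcome is thus $\epsilon_jw(\mathcal E^j-1)$. Consequently

$$
\partial_\lambda p_\lambda(y)=\int w\sum_{j,\ell}(Bv)_{j\ell}
\Big[\frac{\epsilon_j}h(\mathcal E^j-1)-\zeta_j\Big]_\ell\,dU .
\tag{B.1}
$$

By (10), the bracket equals

$$
\frac{\epsilon_j}h\Big(N_j+\sum_{k>j}\Delta_{jk}\zeta_k\Big),\qquad
N_j=\mathcal E^j-1-\langle g^j,z\rangle .
\tag{B.2}
$$

### B.2 The second cancellation

Keep $y$ fixed and take $k>j$. Let $f_k$ be the value of $w\zeta_k$ in the run where gate $k$ is forced to round down. Neither $f_k$ nor $\epsilon_j$ depends on the coin $U_k$.

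The variable $\Delta_{jk}$ is a difference of two rounding errors, whose arguments do not depend on $U_k$. Hence $\int\Delta_{jk}\,dU_k=0$. We may therefore replace $w\zeta_k$ by $w\zeta_k-f_k$ in the term containing $\Delta_{jk}$.

This difference is zero when gate $k$ rounds down. Otherwise the forced run is the flip of $k$. The difference thus equals $wR_k$, where

$$
R_k=\mathbf 1\{\epsilon_k=-1\}\big(\zeta_k-\mathcal E^k\langle H_{\cdot k},z-g^k\rangle\big).
$$

Dividing by $p_\lambda(y)$ gives, for almost every $(\lambda,y)$,

$$
\partial_\lambda\log p_\lambda(y)=\mathbb E[\psi\mid y],\qquad
\psi=\sum_{j,\ell}(Bv)_{j\ell}\Big[\frac{\epsilon_j}h\Big(N_j+\sum_{k>j}\Delta_{jk}R_k\Big)\Big]_\ell .
\tag{B.3}
$$

From now on, expectations refer to the run (7), in which the coins and Gaussian draws are independent.

### B.3 Martingale form

Fix a gate $j$ and write $g=g^j$. The entry $g_u$ is determined before release $u$, and it vanishes if $u$ precedes $j$. Define

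$$
\mathcal E_u=\exp\sum_{r\le u}(g_rz_r-g_r^2/2),\qquad
\zeta'_u=\sum_{r\le u}H_{rj}(z_r-g_r).
$$

Then $N_j=\sum_uN_{ju}$ and $R_j=\sum_uR_{ju}$, with

$$
\begin{aligned}
N_{ju}&=\mathcal E_u-\mathcal E_{u-1}-g_uz_u,\\
R_{ju}&=\mathbf 1\{\epsilon_j=-1\}\big(H_{uj}z_u-\zeta'_u\mathcal E_u+\zeta'_{u-1}\mathcal E_{u-1}\big).
\end{aligned}
\tag{B.4}
$$

Both have mean zero over $z_u$, since $\mathbb Ee^{gz-g^2/2}=1$ and $\mathbb E[(z-g)e^{gz-g^2/2}]=0$ for a constant $g$. Hence

$$
\psi=\sum_{u,\ell}\psi_{u\ell},\qquad
\psi_{u\ell}=\sum_j(Bv)_{j\ell}X_{ju\ell},\qquad
X_{ju}=\frac{\epsilon_j}h\Big(N_{ju}+\sum_{k>j}\Delta_{jk}R_{ku}\Big).
\tag{B.5}
$$

Only gates before release $u$ contribute to $\psi_{u\ell}$. So $\psi_{u\ell}$ depends on the earlier history and on $z_{u\ell}$, and it has mean zero over $z_{u\ell}$. In lexicographic order, the $\psi_{u\ell}$ are martingale differences.

## C Moments of the score

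The notation $\lesssim$ hides absolute constants.

### C.1 Adapted weights

The following inequality handles both random echo lengths and adaptive participation.

**Weight lemma.** Let $p\ge4$. Suppose $w_{ju}\ge0$ is $\mathcal G_j$-measurable and $Y_{ju}\ge0$ satisfies $\mathbb E[Y_{ju}^p\mid\mathcal G_j]\le1$. Put

$$
S^2=\sum_u\Big(\sum_jw_{ju}\Big)^2,\qquad
\widetilde S^2=\sum_u\Big(\sum_jw_{ju}Y_{ju}\Big)^2 .
$$

Then $\|\widetilde S\|_{L^{p/2}}\le2\|S\|_{L^p}$.

*Proof.* Let $\Sigma_{ju}=\sum_{j'\le j}w_{j'u}$ and $\Sigma_u=\sum_jw_{ju}$, and omit terms of weight zero. Comparison with an integral gives

$$
\sum_jw_{ju}\Sigma_{ju}^{-1/(p-1)}\le2\Sigma_u^{(p-2)/(p-1)} .
$$

By Hölder's inequality in $j$,

$$
\sum_jw_{ju}Y_{ju}\le2\Sigma_u^{1-2/p}\Theta_u^{1/p},\qquad
\Theta_u=\sum_jw_{ju}\Sigma_{ju}Y_{ju}^p .
$$

Hölder's inequality in $u$ now gives $\widetilde S\le2S^{1-2/p}\Theta^{1/p}$, where $\Theta=\sum_u\Theta_u$. The factor $w_{ju}\Sigma_{ju}$ is $\mathcal G_j$-measurable, so $\mathbb E\Theta\le\mathbb ES^2$. By Cauchy–Schwarz,

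$$
\|\widetilde S\|_{L^{p/2}}\le2\|S\|_{L^p}^{1-2/p}(\mathbb ES^2)^{1/p}\le2\|S\|_{L^p}.\qquad∎
$$

### C.2 One echo

Condition on $\mathcal G_j$. Put $\iota=\kappa h$, $G=\|g\|_2$ and $I_u=\sum_{r\le u}g_rz_r$. Take $K$ large enough that $2(64q\iota)^2\le1$.

For $2t^2\iota^2\le1$, Cauchy–Schwarz and (11) give

$$
\mathbb Ee^{tI_u}\le
\Big(\mathbb Ee^{2tI_u-2t^2\sum_{r\le u}g_r^2}\Big)^{1/2}
\big(\mathbb Ee^{2t^2G^2}\big)^{1/2}\le\sqrt2 .
$$

The first factor is one because it is the mean of an exponential martingale. For $2\le p\le64q$, it follows that

$$
\|G\|_{L^p}\lesssim\sqrt p\,\iota,\qquad
\|I_u\|_{L^p}\lesssim p\iota,\qquad
\|\mathcal E_u\|_{L^p}\le2,\qquad
\|\mathcal E_u-1\|_{L^{p/2}}\lesssim p\iota .
\tag{C.1}
$$

The last bound uses $|e^x-1|\le|x|(1+e^x)$.

Taking expectations in (10) gives $\mathbb Eg=\epsilon_jhH_{\cdot j}$. By (11), $\|H_{\cdot j}\|_2\le\kappa$ and $|H_{uj}|\le\bar H_{uj}$. Therefore $\|\zeta'_u\|_{L^p}\lesssim\sqrt p\,\kappa$.

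For a release $u$ after $j$, put $Z=1+|z_u|+G$ and $\mathcal E^*=\mathcal E_{u-1}+\mathcal E_u$. Then $\|Z\|_{L^p}\lesssim\sqrt p$. The exponent $x=g_uz_u-g_u^2/2$ satisfies $|x|\le|g_u|Z$, and

$$
\begin{aligned}
N_{ju}&=(\mathcal E_{u-1}-1)g_uz_u+\mathcal E_{u-1}(e^x-1-x-g_u^2/2),\\
\zeta'_u\mathcal E_u-\zeta'_{u-1}\mathcal E_{u-1}
&=\zeta'_{u-1}(\mathcal E_u-\mathcal E_{u-1})+H_{uj}(z_u-g_u)\mathcal E_u .
\end{aligned}
$$

Using $|e^x-1-x|\le x^2(1+e^x)/2$, we obtain

$$
\begin{aligned}
|N_{ju}|&\le|g_u|\big(Z|\mathcal E_{u-1}-1|+G\mathcal E^*Z^2\big),\\
|R_{ju}|&\le|g_u|\,|\zeta'_{u-1}|Z\mathcal E^*+|H_{uj}|\big(Z|\mathcal E_u-1|+G\mathcal E^*\big).
\end{aligned}
$$

Apply Hölder's inequality with $g_u$ in $L^{8q}$ and each other random factor in $L^{32q}$. This yields

$$
\|N_{ju}\|_{L^{4q}}\lesssim q^{3/2}\iota\,h\bar H_{uj},\qquad
\|R_{ju}\|_{L^{4q}}\lesssim q^{3/2}\iota\,\bar H_{uj}.
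\tag{C.2}
$$

### C.3 Summing gates, coordinates and releases

Fix $j$, $u$ and a coordinate, and condition on $\mathcal G_j$. Apply the weight lemma to the sum over $k$, with $p=4q$ and weights proportional to $|\Delta_{jk}|\bar H_{uk}$. These weights are $\mathcal G_k$-measurable, and (C.2) bounds $R_{ku}$ given $\mathcal G_k$. The third condition in (11) then gives

$$
\|X_{ju}\|_{L^{2q}}\le\beta\bar H_{uj},\qquad \beta\lesssim q^{3/2}(1+\Lambda)\iota .
$$

The vector $(Bv)_j$ is $\mathcal G_j$-measurable. By the triangle inequality in $L^q$, the variable

$$
\Xi_{ju}=\Big(\sum_\ell(Bv)_{j\ell}^2X_{ju\ell}^2\Big)^{1/2}
$$

has conditional $L^{2q}$ norm at most $\beta b_j\bar H_{uj}$. The dimension disappears at this step.

Minkowski's inequality gives $(\sum_\ell\psi_{u\ell}^2)^{1/2}\le\sum_j\Xi_{ju}$. Apply the weight lemma again, with $p=2q$ and $w_{ju}=\beta b_j\bar H_{uj}$:

$$
\Big\|\Big(\sum_{u,\ell}\psi_{u\ell}^2\Big)^{1/2}\Big\|_{L^q}\le2\beta\mathsf S .
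$$

For $q\ge2$, the $L^q$ norm of a martingale is at most $q-1$ times that of its square function [19]. Thus $\|\psi\|_{L^q}\le2q\beta\mathsf S$. Conditional Jensen and (B.3) prove (12).

### C.4 From the score to events

Let $f(\lambda)=P_\lambda(\mathcal A)$. By Fubini's theorem and (12), $f$ is absolutely continuous. Hölder's inequality gives $|f'|\le Mf^{1-1/q}$, and hence

$$
|f(1)^{1/q}-f(0)^{1/q}|\le M/q .
$$

If $f(1)>\delta$, then $f(1)^{1/q}>1/e$, so

$$
f(0)\ge(1-eM/q)^qf(1)\ge e^{-2eM}f(1).
$$

In all cases $f(1)\le e^{2eM}f(0)+\delta$. Exchanging the endpoints completes the score lemma. ∎

Integrating $\partial_\lambda\sqrt{p_\lambda}$ also gives

$$
\|\sqrt{p_1}-\sqrt{p_0}\|_{L^2}\le M/2 .
\tag{C.3}
$$

## D Echo bounds

Put $Q=16q$. With a common coin, $\operatorname{Rd}(\alpha')-\operatorname{Rd}(\alpha)$ takes one of the grid values adjacent to $\alpha'-\alpha$ and has mean $\alpha'-\alpha$. Its law does not depend on $\alpha$. All bounds below therefore hold in every run (7).

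### D.1 Arbitrary circuits and delay lines

Suppose a circuit has $J$ gates, and let $\omega=2\max_u\sum_j|H_{uj}|$. Since $|\Delta_{jk}|\le2h$, equation (10) gives $|g^j_u|\le h\omega$. Thus (11) holds with $\bar H_{uj}=\omega$, $\kappa=\omega\sqrt{2T}$ and $\Lambda=2J$. Also $\mathsf S$ is at most a circuit-dependent multiple of $\sqrt{\mathsf k}$. This proves the first assertion of Theorem 2.

In a delay line, no gate reads another gate. So $\Delta_{jk}=0$, and $g^t$ is $\pm h$ times column $t$ of $C-I$. Take $\bar H=|C-I|$, $\Lambda=0$ and $\kappa$ from (13). Then $\mathsf S\le\mathsf s$, proving Theorem 4 for delay lines.

### D.2 BLTs

Flip the gate $j=(i,t)$, and write $\theta=\theta_i$, $\omega=\omega_i$ and $\bar\theta=\theta^{1/Q}$. Only buffer $i$ changes. At each later update, its difference remains $\epsilon_jh$ with probability $\theta$ and otherwise becomes zero permanently.

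Extend the coins beyond $T$ if necessary. The lifetime $L\ge1$ then satisfies

$$
\Pr(L>k)=\theta^k,\qquad |g^j_u|=h\omega\,\mathbf 1\{t<u\le t+L\}.
$$

For $x=(1-\theta)/2$,

$$
\mathbb Ee^{xL}=\frac{1-\theta}{e^{-x}-\theta}\le2 .
\tag{D.1}
$$

Since $\|g^j\|_2^2\le h^2\omega^2\min\{L,T\}$, the first condition in (11) holds with $\kappa$ from (13). The second holds with

$$
\bar H_{u,(i,t)}=\omega_i\bar\theta_i^{\,u-t-1}\mathbf 1\{u>t\}.
$$

For the third, $|\Delta_{j,(i,r)}|$ equals $h(1-\theta)$ when $t<r<t+L$, equals $h\theta$ when $r=t+L$, and vanishes afterwards. Also $\bar H_{u,(i,r)}\le\bar\theta^{-(r-t)}\bar H_{uj}$ and $\theta\le\bar\theta$. Therefore

$$
\sum_k|\Delta_{jk}|\bar H_{uk}\le h\bar H_{uj}\,\bar\theta^{-(L-1)}\big(1+(1-\theta)L\big).
$$

We have $\mathbb E\bar\theta^{-8q(L-1)}=1+\sqrt\theta\le2$, and (D.1) gives $\|1+(1-\theta)L\|_{L^{8q}}\lesssim q$. Thus $\Lambda\lesssim q$.

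It remains to compare $\mathsf S$ with $\mathsf s$ without paying for the number of buffers. Fix a history, so that $b_{(i,t)}=a_t$, and put

$$
f_i(u)=\omega_i\sum_{t<u}\theta_i^{u-t-1}a_t,\qquad
\pi_i(0)=1,\qquad
\pi_i(r)=(\bar\theta_i-\theta_i)\bar\theta_i^{\,r-1}\quad(r\ge1).
$$

The generating function of $\pi_i$ is $(1-\theta_ix)/(1-\bar\theta_ix)$. Hence $\bar Hb=\sum_i\pi_i*f_i$ on $\{1,\dots,T\}$. Each $\pi_i$ is nonnegative and nonincreasing, with total mass $(1-\theta_i)/(1-\bar\theta_i)\le Q$.

Let $\phi\ge0$ be supported on $\{1,\dots,T\}$, and put $\phi^*(u)=\sup_{n\ge1}n^{-1}\sum_{0\le r<n}\phi(u+r)$. The maximal theorem [20] states that $\|\phi^*\|_2\le2\|\phi\|_2$. A nonincreasing kernel is a nonnegative combination of such averages, so $\sum_r\pi_i(r)\phi(u+r)\le Q\phi^*(u)$. Since $0\le\sum_if_i\le Ca$,

$$
\langle\bar Hb,\phi\rangle\le Q\Big\langle\sum_if_i,\phi^*\Big\rangle\le2Q\|Ca\|_2\|\phi\|_2 .
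$$

Thus $\mathsf S\le2Q\mathsf s$, and the score lemma gives (14).

Finally, let $\tau=\min\{T,1/(1-\theta_i)\}$ and $k=\lfloor\tau\rfloor\ge\tau/2$. Then $\theta_i^{k-1}\ge\theta_i^{\theta_i/(1-\theta_i)}\ge1/e$, so $\omega_i\le ec_k$. Hence $2\omega_i^2\tau\le4e^2kc_k^2$. This completes Theorem 4. ∎

### D.3 Absolutely stable filters

Here $\Gamma$ denotes varying constants that depend only on the filter. Flip a gate $j$ at time $t$, and let $\gamma_k\in h\mathbb Z^m$ be the state difference $k$ updates later. Entrywise,

$$
\mathbb E|\gamma_{k+1}|\le|A_0|\,\mathbb E|\gamma_k|,\qquad
|\gamma_{k+1}|\le|A_0||\gamma_k|+h\mathbf 1 .
$$

Choose $r<1$ above the spectral radius of $|A_0|$. The second inequality gives $\|\gamma_k\|_\infty\le\Gamma h$.

A zero difference stays zero, and a nonzero difference has norm at least $h$. By the first inequality, the first zero time $L$ satisfies $\Pr(L>k)\le\Gamma r^k$. Thus $|g^j_u|\le\Gamma h\,\mathbf 1\{t<u\le t+L\}$.

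The first two conditions in (11) hold with a constant $\kappa$ and $\bar H_{uj}=\Gamma r^{(u-t)/Q}\mathbf 1\{u>t\}$. Moreover,

$$
\sum_k|\Delta_{jk}|\bar H_{uk}\le2hmL\,r^{-L/Q}\bar H_{uj}.
$$

As in D.2, this gives $\Lambda\le\Gamma q$. Young's convolution inequality gives $\mathsf S\le\Gamma q\sqrt{\mathsf k}$. None of these constants depends on $T$, which completes Theorem 2. ∎

## E The observable lower bound

### E.1 Parameters and a step of small variance

We may assume $V<\infty$. Put

$$
Z=\sum_tn_t,\quad \vartheta=d^{-1/2},\quad \rho=\mu\vartheta,\quad
\bar V=\max\{1,V\},\quad \tau=(\rho N\bar V)^{1/3}.
$$

If $\tau>1/5$, then (16) is trivial, so assume $\tau\le1/5$. Choose

$$
\xi=\mu\sqrt{\tau/\bar V},\qquad \beta=\sqrt{\rho/(2N)} .
$$

These choices give

$$
\xi^2\mathbb EZ^2\le\tau,\qquad 2N\beta=\rho/\beta=\sqrt{2\tau^3/\bar V}.
\tag{E.1}
$$

Let $M_t=\mathbb E[e^{i\xi Z}\mid R,n_{\le t}]$. The expected squared increments of this martingale sum to at most $\mathbb E|e^{i\xi Z}-1|^2\le\xi^2\mathbb EZ^2$. Some $t$ therefore satisfies

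$$
\mathbb E|M_t-M_{t-1}|^2\le\xi^2\mathbb EZ^2/T,\qquad
\mathbb E|M_{t-1}|\ge|\mathbb Ee^{i\xi Z}|\ge1-\tau/2 .
\tag{E.2}
$$

### E.2 Consequences of privacy

Condition on $(R,n_{<t})$. The sum of all $\vartheta\mathbb Z$-translates of the conditional law of $n_t$ is locally finite and invariant under translation by $\vartheta$. All integrals below use this measure.

Let $\alpha(k)^2$ be the density of $n_t$, and let $\nu_k$ be the law of $n_{>t}$ when $n_t=k$. Define

$$
w(k)=\alpha(k)\alpha(k+\vartheta),\qquad
\mathsf h^2=\int(\alpha(k+\vartheta)-\alpha(k))^2 .
$$

Note that $\int w\le1$.

Affinity is multiplicative over coordinates. By (15), the affinity in one coordinate is at least $1-\rho^2/8$. That affinity equals $\mathbb E\int w(k)\operatorname{Aff}(\nu_k,\nu_{k+\vartheta})$. Write $\operatorname{Hel}^2=2(1-\operatorname{Aff})$. Separating the contribution of the current value from that of the future gives

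$$
\mathbb E\mathsf h^2+\mathbb E\int w(k)\operatorname{Hel}^2(\nu_k,\nu_{k+\vartheta})\le\rho^2/4 .
\tag{E.3}
$$

Let $\chi(k)$ be the $\nu_k$-expectation of $\exp(i\xi\sum_{u>t}n_u)$. Observability says that $\chi$ takes at most $N$ values. Also

$$
|\chi(k+\vartheta)-\chi(k)|\le2\operatorname{Hel}(\nu_k,\nu_{k+\vartheta}).
$$

### E.3 Small and large jumps

Sort the values of $\operatorname{Re}\chi$. To each value, assign the sum of the consecutive gaps below it that have length at most $\beta$. Do the same for $\operatorname{Im}\chi$. This defines a complex function $\chi_{\rm s}$ with $|\chi_{\rm s}|\le2N\beta$.

Put $\chi_{\rm b}=\chi-\chi_{\rm s}$. An increment of $\operatorname{Re}\chi_{\rm b}$ is a sum of gaps longer than $\beta$, and its magnitude is at most that of the corresponding increment of $\operatorname{Re}\chi$. The same holds for imaginary parts. Hence

$$
|\chi_{\rm b}(k')-\chi_{\rm b}(k)|\le|\chi(k')-\chi(k)|^2/\beta .
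$$

By (E.3),

$$
\mathbb E\int w(k)\,|\chi_{\rm b}(k+\vartheta)-\chi_{\rm b}(k)|\le\rho^2/\beta .
\tag{E.4}
$$

### E.4 Summation by parts

Put $\Omega(k)=\exp(i\xi(n_1+\dots+n_{t-1}+k))$. Then $M_t=\Omega(n_t)\chi(n_t)$ and $M_{t-1}=\int\alpha^2\Omega\chi$.

Let $\phi=\Omega\chi_{\rm b}-M_{t-1}$. Translation invariance and Cauchy–Schwarz give

$$
\Big|\int w(k)\big(\phi(k+\vartheta)-\phi(k)\big)\Big|
=\Big|\int\phi(k)\alpha(k)\big(\alpha(k-\vartheta)-\alpha(k+\vartheta)\big)\Big|
\le2\mathsf h\,\|\phi\alpha\|_{L^2}.
$$

By (E.2), (E.3) and $|\chi_{\rm s}|\le2N\beta$, the right side has expectation at most

$$
\rho\big(\xi\sqrt{\mathbb EZ^2/T}+2N\beta\big).
$$

On the other hand,

$$
\phi(k+\vartheta)-\phi(k)=(e^{i\xi\vartheta}-1)\Omega(k)\chi_{\rm b}(k)
+\Omega(k+\vartheta)\big(\chi_{\rm b}(k+\vartheta)-\chi_{\rm b}(k)\big).
$$

Since $\int|w-\alpha^2|\le\mathsf h$, we have $|\int w\,\Omega\chi_{\rm b}|\ge|M_{t-1}|-\mathsf h-2N\beta$. Taking expectations and using (E.2)–(E.4),

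$$
|e^{i\xi\vartheta}-1|\Big(1-\frac\tau2-\frac\rho2-2N\beta\Big)
\le\rho\,\xi\sqrt{\mathbb EZ^2/T}+2N\beta\rho+\frac{\rho^2}\beta .
$$

Divide by $\xi\vartheta=\rho\sqrt{\tau/\bar V}$. By (E.1), the right side becomes $\sqrt{V/T}+2\sqrt2\,\tau$. Because $\xi\vartheta\le\rho\le\tau^3$ and $\tau\le1/5$, the left side is at least

$$
(1-\tau^6)\big(1-\tau/2-\tau^3/2-\sqrt2\,\tau^{3/2}\big)\ge1-2\tau .
$$

Thus $\sqrt{V/T}\ge1-5\tau$, proving Theorem 5. ∎

## F A fixed-word generator for prefixes

Let $C$ be Toeplitz with $c_k=4^{-k}\binom{2k}k$. Then $C^2$ is the prefix-sum matrix, and

$$
\gamma^2:=\sum_{k<T}c_k^2=\pi^{-1}\ln T+O(1).
$$

Take $\sigma=\gamma/\mu$ and $h=\sigma/\sqrt T$. Let $r$ be the least multiple of $h$ exceeding $h+7\sigma\sqrt{\ln T}$. Run the delay line (3), but clip each coordinate of $y_t-x_t$ to $[-r,r]$ before rounding it. A stored coordinate takes one of $2r/h+1=O(\sqrt{T\ln T})$ values, which proves the word length.

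**Privacy.** Treat $x'_t=\operatorname{clip}(y_t-x_t)$ as an additional input, read after release $t$. This is a legal input rule in each world, and the gate becomes $s_t=\operatorname{Rd}(x'_t)$. Clipping is nonexpansive, so the two worlds' values of $x'_t$ differ by at most $a_t$.

The exact shift at release $u$ therefore has norm at most $(Ca)_u$. Since $\|Ca\|_2\le\gamma$, the exact circuit is $\mu$-GDP. The delay-line echo bound of D.1 applies with $\kappa\le\sqrt2\gamma$ and $\mathsf S\le\gamma$. The score lemma gives the stated $\eta$. By (C.3), replacing the simulated transcript by the real one changes the affinity in (15) by $o(1)$.

**Accuracy.** Fix a coordinate and first omit clipping. The noise $n=y-x$ satisfies

$$
n=\sigma C^{-1}z+(C^{-1}-I)e,\qquad C^2n=\sigma Cz+(C-C^2)e .
$$

The errors $e_t$ are orthogonal to one another and to every $z_u$. All entries of $C-C^2$ have magnitude at most one. Each prefix therefore has MSE at most $\sigma^2\gamma^2+Th^2/4=\sigma^2(\gamma^2+1/4)$.

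The entries of $C^{-1}$ are the coefficients of $\sqrt{1-x}$, so $C^{-1}-I$ has absolute row sums at most one. Thus $n_t$ is within $h$ of a centered Gaussian of variance at most $2\sigma^2$. The probability that some $|n_t|$ exceeds $r$ is at most $T^{-10}$.

Outside that event, the clipped and unclipped runs agree. The clipped run always satisfies $|n_t|\le\sigma|z_t|+Tr$, so its prefixes have $L^4$ norm $O(T^2r)$. By Cauchy–Schwarz, the exceptional event contributes $O(T^4r^2T^{-5})=O(\sigma^2)$ to the MSE. The total is at most

$$
\sigma^2(\gamma^2+O(1))=\frac{\ln^2T+O(\ln T)}{\pi^2\mu^2},
$$

which completes Corollary 6. ∎
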